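# How Far the Irrepresentable Condition Can Fail in LAD Regression with Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gao and Huang (2010) stated that, in fixed dimension, the Lasso with least absolute deviations loss (LAD-Lasso) cannot be sign consistent unless the irrepresentable condition holds. We give a counterexample and determine how large the violation can be. The condition compares a constant of the Gram matrix with a constant defined by the $L_2$ norm on the span of the important covariates. For symmetric unimodal errors, replacing this norm by the $L_1$ norm gives a necessary condition that covers all penalty levels at once. We prove this when the two norms are comparable and no observation dominates, both in fixed dimension and, under eigenvalue bounds, in high dimension with sparsity $o(n)$. The condition is sharp. If it holds strictly, then under regularity conditions some design with the same Gram matrix and the same important columns gives sign consistency for coefficients above a constant. For Gaussian important covariates, the critical squared ratio of the two constants rises from $1$ to exactly $\pi/2$. We also find this ratio for errors that are not symmetric or unimodal.

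*Key words and phrases:* Dual certificate, irrepresentable condition, Lasso, least absolute deviations, lower bound, sign consistency.

## 1. Introduction

Let the responses follow the linear model

$$y=X\beta_0+\varepsilon, \tag{1.1}$$

with a fixed $n\times p$ design $X=(x_1,\ldots,x_p)$ and independent errors. An LAD-Lasso estimator $\widehat\beta(\lambda)$ is any minimizer of

$$L_n(\beta)=\|y-X\beta\|_1+\lambda\|\beta\|_1. \tag{1.2}$$

We ask which designs allow $\widehat\beta(\lambda)$ to have the signs of $\beta_0$ when $\lambda>0$ may be chosen in any way.

For least squares the answer is known. The irrepresentable condition is nearly necessary and sufficient (Meinshausen and Bühlmann (2006); Zhao and Yu (2006); Wainwright (2009)). It involves the design only through the Gram matrix. Lee, Sun and Taylor (2015) obtained a converse of this kind for smooth losses, for estimators that are also consistent.

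For the LAD loss, most results give sufficient conditions. Belloni and Chernozhukov (2011) and Wang (2013) derived estimation rates, and Fan, Fan and Barut (2014) proved selection consistency under a bound on the correlations. Gao and Huang (2010) studied sign consistency under the irrepresentable condition. Their Theorem 4, whose proof is omitted, asserts that the condition is necessary for fixed $p$, however the penalty is chosen.

Two other papers point in a different direction. Gao (2021) remarked that the weak irrepresentable condition is not needed for the LAD fused Lasso signal approximator, whose design lies outside the fixed $p$ theory. The closest work to ours is Degraux, Peyré, Fadili and Jacques (2016). For a fixed matrix and sufficiently small noise, they showed that support stability under an $\ell_1$ loss is governed by a dual certificate of smallest sup norm. We know of no valid necessary condition for the LAD-Lasso in model (1.1) that covers all penalty levels on general fixed designs.

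We show that Theorem 4 of Gao and Huang (2010) fails already for a bounded design with four covariates, and we find its replacement. The least squares argument does not transfer because the expected LAD score is nonlinear in the shrinkage. A large penalty therefore changes the direction of the score as well as its length. Our lower bound limits this change, and our constructions attain the limit under the conditions given below.

Section 2 contains the necessary condition. Section 3 proves its sharpness and treats the case where only the Gram matrix is prescribed. Examples are in Section 4, remarks in Section 5, and proofs in Section 6.

## 2. A Necessary Condition for Sign Consistency

Let $A_1=\{j:\beta_{0j}\ne0\}$ have $k$ elements, $1\le k<p$. Write $\beta_{10}$ for the vector of nonzero coefficients, $s$ for its sign vector, and $\beta_{\min}$ for its smallest absolute entry. All of these may depend on $n$. On $\mathbb R^n$ we use

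$$\langle a,b\rangle=n^{-1}a'b,\qquad \|a\|_{r,n}=\Big(n^{-1}\sum_i|a_i|^r\Big)^{1/r},$$

and the columns satisfy $\|x_j\|_{2,n}=1$. The matrix $X_1=(x_j,\ j\in A_1)$ has rank $k$. Its column space is $H$, the projection onto $H$ is $\Pi$, and $\Sigma_{11}=n^{-1}X_1'X_1$.

**Definition 1.** Let $\mathcal S_n$ be the set of $\lambda>0$ for which some minimizer of (1.2) has the sign vector of $\beta_0$. The LAD-Lasso is *general sign consistent* if $P(\mathcal S_n\neq\emptyset)\to1$. It is *strongly sign consistent* if, for a nonrandom sequence $\lambda_n$, every minimizer has this sign vector with probability tending to one.

These are the notions of Zhao and Yu (2006), with nonuniqueness made explicit.

**Definition 2.** For $0\le\delta<1$, a *certificate with margin $\delta$* is a vector $a\in\mathbb R^n$ such that

$$\langle x_j,a\rangle=s_j\quad(j\in A_1),\qquad |\langle x_j,a\rangle|\le1-\delta\quad(j\notin A_1).$$

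Let $\Gamma(\delta)$ be the least value of $\|a\|_{2,n}$ among such vectors, or $\infty$ if there are none. Put $\Gamma=\Gamma(0)$.

Certificates were used by Fuchs (2004), and shortest certificates by Duval and Peyré (2015). The number $\Gamma(\delta)$ depends only on the signs and the Gram matrix. We compare it with

$$\Lambda_r=\max_{v\ne0}\frac{s'v}{\|X_1v\|_{r,n}},\qquad r=1,2.$$

The shortest solution of the equality constraints in Definition 2 is $a_0=X_1\Sigma_{11}^{-1}s$, and its length is $\Lambda_2=(s'\Sigma_{11}^{-1}s)^{1/2}$. Set $\theta=\max_{j\notin A_1}|\langle x_j,a_0\rangle|$. The weak irrepresentable condition is $\theta<1$, and

$$\theta\le1\quad\Longleftrightarrow\quad\Gamma\le\Lambda_2. \tag{2.1}$$

Finally, let $D=\max_{u\in H\setminus\{0\}}\|u\|_{2,n}/\|u\|_{1,n}$, so that $\Lambda_2\le\Lambda_1\le D\Lambda_2$. We use the following conditions.

(A1) The errors are i.i.d. with a continuous distribution function $F$ and median zero. Near zero they have a continuous, positive density $f$.

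(A2) The eigenvalues of $\Sigma_{11}$ lie in a fixed interval $[c_*,c^*]\subset(0,\infty)$.

(A3) $D=O(1)$, and the largest diagonal entry of $\Pi$ tends to zero.

(A4) $\max_{i,j}|x_{ij}|=o(\sqrt n)$.

Condition (A1) requires no moments. Conditions (A2) and (A3) concern only the important covariates, and (A4) is much weaker than boundedness.

Let $\psi(t)=E\operatorname{sign}(\varepsilon_1+t)$, applied to vectors coordinatewise, and define

$$\Lambda_F=\sup_{v\ne0}\frac{s'v\;\|\psi(X_1v)\|_{2,n}}{\langle X_1v,\psi(X_1v)\rangle}.$$

Our first result holds for every $n$, $p$, $k$ and design.

**Theorem 1.** *Assume* (A1). *There are a universal constant $C$ and a constant $K$ depending only on $F$, with $K=1$ for symmetric unimodal $F$, such that the following hold.*

(i) $\Lambda_2\le\Lambda_F\le K\Lambda_1$.

(ii) *Every $\lambda\in\mathcal S_n$ satisfies $\lambda\Gamma\le n$.*

(iii) *For each $t>0$, with probability at least $1-e^{-t}$, every $\lambda\in\mathcal S_n$ satisfies*

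$$\lambda(\Gamma-\Lambda_F)\le CKD\sqrt{n(k+t)}. \tag{2.2}$$

Under (A2) and (A3), if $\Gamma$ exceeds $\Lambda_F$ by a constant factor, then (2.2) leaves only penalties of order at most $\sqrt n$. These are too small to suppress the noise reliably.

**Theorem 2.** *Assume* (A1)–(A4) *and $\liminf\Gamma/\Lambda_F>1$. For symmetric unimodal errors it suffices that $\liminf\Gamma/\Lambda_1>1$.*

(i) *If $p$ is fixed and $n^{-1}X'X$ has a positive definite limit, then $\limsup P(\mathcal S_n\ne\emptyset)\le1/2$.*

(ii) *Suppose some set $J$ of $m$ columns has $m/\sqrt{nk}\to\infty$ and a bounded largest eigenvalue of $n^{-1}X_J'X_J$. Then $P(\mathcal S_n\neq\emptyset)\to0$.*

Both parts hold however large the nonzero coefficients are. With $m=n$, part (ii) covers every $k=o(n)$ and places no upper bound on $p$. For normal, double exponential, $t$ and Cauchy errors, the necessary condition is thus (2.1) with $\Lambda_1$ in place of $\Lambda_2$.

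## 3. Sign Consistency without the Irrepresentable Condition

The designs with the same Gram matrix as $X$ are the matrices $QX$ with $Q$ orthogonal. They share the values of $\theta$, $\Gamma$ and $\Lambda_2$. If $QX_1=X_1$, they also share $\Lambda_1$, $\Lambda_F$ and $D$. A statement about the design $QX$ always refers to the model $y=QX\beta_0+\varepsilon$, with the errors unchanged.

(B1) $\Gamma(\delta_0)=O(\sqrt k)$ for some fixed $\delta_0\in(0,1)$.

(B2) $\theta=O(1)$ and $k\log p=o(n)$.

(B3) $\lim_{\tau\downarrow0}\limsup_n\pi_n(\tau)=0$, where

$$\pi_n(\tau)=\sup\big\{n^{-1}\#\{i:|u_i|\le\tau\}:\ u\in H,\ \|u\|_{1,n}=1\big\}.$$

By convex duality,

$$\Gamma(\delta)=\sup\big\{s'v_{A_1}-(1-\delta)\|v_{A_1^c}\|_1:\ \|Xv\|_{2,n}\le1\big\}.$$

Hence (B1) follows from the compatibility condition used for estimation (Bühlmann and van de Geer (2011)). Closely related constants appear in van de Geer (2018). For fixed $p$ with a positive definite limiting Gram matrix, (B1) and (B2) are automatic. Condition (B3) says that linear combinations of the important covariates do not pile up at zero.

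**Theorem 3.** *Assume* (A1)–(A3), (B1)–(B3) *and $\limsup\Gamma/\Lambda_1<1$. There are orthogonal matrices $Q_n$ with $Q_nX_1=X_1$, penalties $\lambda_n\asymp n/\sqrt k$, and a constant $B$ with the following property. The designs $Q_nX$ satisfy* (A4), *and on them the LAD-Lasso with penalty $\lambda_n$ is strongly sign consistent whenever $\beta_{\min}>B$.*

For symmetric unimodal errors, Theorems 2 and 3 meet at $\Gamma/\Lambda_1=1$. Under their conditions, and apart from this boundary case, no stronger condition on the Gram matrix and the important columns can be necessary for all coefficient sizes.

For Gaussian important covariates we can find the threshold for every $F$. The property needed is the following.

(B4) For every sequence $u_n\in H$ with $\|u_n\|_{2,n}=1$, the empirical distribution of the coordinates of $u_n$ converges weakly to $N(0,1)$.

This holds almost surely if $k=o(n)$ and the rows of $X_1$, before the columns are rescaled, are i.i.d. centered nondegenerate Gaussian vectors. The other covariates may depend on them in any way. With $Z\sim N(0,1)$, put

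$$c_F(r)=\frac{E\psi(rZ)^2}{\{EZ\psi(rZ)\}^2},\qquad C_F=\sup_{r>0}c_F(r).$$

**Theorem 4.** *Assume* (A1), (A2) *and* (B4).

(i) *Condition* (A3) *holds and $\Lambda_F^2/\Lambda_2^2\to C_F$. Thus the ratio condition of Theorem 2 becomes $\liminf\Gamma^2/\Lambda_2^2>C_F$.*

(ii) *If* (B1) *and* (B2) *hold and $\limsup\Gamma^2/\Lambda_2^2<C_F$, then the conclusion of Theorem 3 holds.*

(iii) *We have $\pi/2\le C_F<\infty$, with $C_F=\pi/2$ for every symmetric unimodal $F$. The supremum of $C_F$ over the laws in* (A1) *is infinite.*

The corresponding constant for least squares is $1$, by (2.1).

If the important columns may also be changed, compatibility suffices, and the penalty can be of the usual size.

**Theorem 5.** *Assume* (A1), (A2) *and* (B1). *Let $\lambda_n/\sqrt{n\log p}\to\infty$ and $\zeta_n=\lambda_n\sqrt k/n\to0$. There are orthogonal matrices $Q_n$ and a constant $B$ such that $Q_nX$ satisfies* (A4) *and the following holds on this design. If $\beta_{\min}>B\zeta_n$, then with probability tending to one every minimizer of* (1.2) *has the signs of $\beta_0$ and satisfies $\|\widehat\beta(\lambda_n)-\beta_0\|_2\le B\zeta_n$.*

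Here $\theta$ may diverge. The range of penalties is nonempty whenever $k\log p=o(n)$. Its upper end, $n/\sqrt k$, cannot be raised in order of magnitude, by Theorem 1(ii). The designs contain a few rows with large entries, so they need not be uniformly bounded.

## 4. Examples

In both examples there is one irrelevant covariate $x_p$, and all nonzero coefficients are positive. In this case

$$\Gamma^2=\Lambda_2^2+\frac{(\theta-1)_+^2}{\|(I-\Pi)x_p\|_{2,n}^2}. \tag{4.1}$$

**Example 1.** Let $x_1,x_2,x_3$ be the $\pm1$ columns of a replicated $2^3$ factorial design. Let $\langle x_4,x_j\rangle=\rho\in(0,1/\sqrt3)$ for $j\le3$. Then

$$\theta=3\rho,\qquad\Lambda_2^2=3,\qquad\Lambda_1=2,\qquad\Gamma^2=3+\frac{(3\rho-1)_+^2}{1-3\rho^2}.$$

The weak irrepresentable condition is $\rho<1/3$, whereas $\Gamma<\Lambda_1$ means $\rho<1/2$.

If $\rho>1/2$ and the errors are symmetric unimodal, Theorem 2 rules out general sign consistency for every such $x_4$ satisfying (A4). If $\rho<1/2$, take

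$$x_4=\rho(x_1+x_2+x_3)+\sqrt{1-3\rho^2}\,z,\qquad z_i=x_{i1}x_{i2}x_{i3}. \tag{4.2}$$

For every $F$ in (A1), the LAD-Lasso is then strongly sign consistent once $\beta_{\min}$ exceeds a constant. For instance, with $\rho=0.4$ and $\lambda=0.4n$, it recovers the signs whenever $\beta_{\min}>10\|\varepsilon\|_{1,n}$, although $\theta=1.2$. The design is bounded and its Gram matrix is positive definite, so this contradicts Theorem 4 of Gao and Huang (2010).

**Example 2.** Start from a Gaussian design with a fixed number $k$ of independent important covariates, and take symmetric unimodal errors. Let $x_p$ have correlation $R/\sqrt k$ with each important covariate, where $0<R<1$. The irrepresentable condition requires $R^2\le1/k$ in the limit. By (4.1),

$$\Gamma^2/\Lambda_2^2\to1+\frac{(R-k^{-1/2})_+^2}{1-R^2}.$$

Theorem 4(ii) therefore applies for every $k$ if $R^2\le1-2/\pi\approx0.36$. For any larger $R^2$, Theorem 2 applies once $k$ is large.

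The standard example of Lasso failure in Zhao and Yu (2006) has $k=2$ and correlations $2/3$. Its ratio is $3/2<\pi/2$. A suitable third covariate with those correlations thus permits sign consistency of the LAD-Lasso for large coefficients.

## 5. Concluding Remarks

For symmetric unimodal errors, and under the stated design conditions, $\Gamma\le\Lambda_1$ is the sharp necessary condition expressible through the Gram matrix and the important columns. We do not claim that it is sufficient on a given design. Theorems 3–5 are existence results, and their rotations depend on the true signs.

The penalties in Theorems 3 and 4 are large. The selected model is correct, but the $\ell_2$ error does not vanish, so a refit would be needed for estimation. Theorem 5 gives both kinds of consistency.

Two questions remain open. One is the exact threshold when the errors are not symmetric unimodal and (B4) also fails. The other is whether the bound on $\theta$ can be removed from Theorems 3 and 4.

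## 6. Proofs

The argument has three steps.

*Step 1.* A solution with correct signs yields a certificate. After rescaling, it behaves in any fixed direction like $\psi(u)$ for some $u\in H$.

*Step 2.* A correlation inequality bounds the length of $\psi(u)$. This gives Theorems 1 and 2.

*Step 3.* For the converse results, we solve the problem restricted to the important covariates. We then rotate the other columns so that its dual solution becomes a certificate.

Throughout, $\kappa=\lambda/n$ and $\eta=\operatorname{sign}(\varepsilon)$. A *unit* vector has $\|\cdot\|_{2,n}=1$, and "w.h.p." means with probability tending to one. We write $\partial(r)$ for the set of $a\in[-1,1]^n$ with $a_i=\operatorname{sign}(r_i)$ whenever $r_i\ne0$. By (A1), $\psi$ is nondecreasing and uniformly continuous, with $\psi(0)=0$ and $\psi'(0)=2f(0)$. Hence there are constants $0<c_1\le c_2$ such that

$$c_1\min(|t|,1)\le|\psi(t)|\le c_2\min(|t|,1). \tag{6.1}$$

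**Lemma 1 (known inequalities).**

(a) *Let $\xi_1,\ldots,\xi_n$ be independent, let $\mathcal B$ be a measurable class of sets of VC dimension at most $d\ge1$, and let $\|g\|_2=1$. For a universal $C$ and all $x>0$,*

$$P\Big(\sup_{B\in\mathcal B}\Big|\sum_ig_i\{1(\xi_i\in B)-P(\xi_i\in B)\}\Big|>C\sqrt d+x\Big)\le e^{-2x^2}.$$

(b) *A convex $L$-Lipschitz function of independent uniform signs has variance at most a universal multiple of $L^2$.*

(c) *Let $z$ be uniform on a centered $\|\cdot\|_{2,n}$-sphere of radius at most one, in a subspace of dimension at least $n/2$. If $\|a\|_{2,n}\le1$, then $P(|\langle z,a\rangle|>x)\le2e^{-nx^2/4}$.*

In (a), the mean is bounded by symmetrization, chaining and the uniform entropy bound for VC classes, applied to the measure $\sum g_i^2\delta_{\xi_i}$ (van der Vaart and Wellner (1996, Sections 2.2, 2.3 and 2.6)). The tail follows from McDiarmid (1989). Part (b) follows from Talagrand (1988), and (c) is the spherical cap bound (Ball (1997)).

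**Lemma 2.** *Assume* (A1), *and let $V\supset H$ be a fixed subspace of dimension at most $k+1$. Put $\Delta=C_0\sqrt{(k+t)/n}$, with $C_0$ a large universal constant. With probability at least $1-e^{-t}$, for all $u\in H$, $a\in\partial(\varepsilon+u)$ and $g\in V$,*

$$|\langle g,a-\psi(u)\rangle|\le\Delta\|g\|_{2,n},\qquad\|a-\eta\|_{1,n}\le\|\psi(u)\|_{1,n}+\Delta.$$

**Proof.** Let $\xi_i$ consist of $\varepsilon_i$ and the $i$th row of $X_1$, and let $B_v=\{(e,x):e+x'v>0\}$. The classes $\{B_v\}$ and $\{B_v\triangle B_0\}$ have VC dimension at most $k+1$. For $u=X_1v$, put $\sigma_i=2\cdot1(\xi_i\in B_v)-1$. Then $E\sigma_i=\psi(u_i)$ and $E|\sigma_i-\eta_i|=|\psi(u_i)|$.

Apply Lemma 1(a) to the first class at each point of a $1/2$-net of the Euclidean sphere of $V$. The net has at most $5^{k+1}$ points, and the supremum over the sphere is at most twice the maximum over the net. Apply the lemma to the second class with equal weights. A union bound gives both inequalities with $\sigma$ in place of $a$.

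On any $k+1$ coordinates, $H$ restricts to a proper subspace. Since $F$ is continuous, almost surely no vector $\varepsilon+u$ with $u\in H$ has more than $k$ zeros. Thus $\|a-\sigma\|_{2,n}\le2\sqrt{k/n}$, which is absorbed in $\Delta$. ∎

**Lemma 3.** *Assume* (A1). *For every integrable random variable $U$,*

$$\{E\psi(U)^2\}^{1/2}\,E|U|\le K\,EU\psi(U), \tag{6.2}$$

*with $K=c_2/c_1$ in general and $K=1$ for symmetric unimodal $F$.*

**Proof.** Let $h$ be bounded and nondecreasing on $[0,\infty)$, zero only at zero, with $h(t)/t$ nonincreasing. Put $W=|U|$. We may assume $EW>0$. For an independent copy $\tilde W$, the products

$$\{h(W)-h(\tilde W)\}(W-\tilde W),\qquad\{h(W)-h(\tilde W)\}\{Wh(\tilde W)-\tilde Wh(W)\}$$

are both nonnegative. Taking expectations gives

$$E\{Wh(W)\}\ge EW\,Eh(W),\qquad E\{Wh(W)\}\,Eh(W)\ge EW\,Eh(W)^2.$$

Multiply these inequalities and cancel $Eh(W)$ to obtain $E\{Wh(W)\}\ge EW\{Eh(W)^2\}^{1/2}$.

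For symmetric unimodal $F$, the function $\psi$ is odd and is concave on $[0,\infty)$, so we take $h=\psi$. In general, take $h(t)=\min(t,1)$ and use (6.1). ∎

**Proof of Theorem 1.** Applied to an empirical distribution, (6.2) reads

$$\|\psi(u)\|_{2,n}\|u\|_{1,n}\le K\langle u,\psi(u)\rangle. \tag{6.3}$$

This gives the upper bound in (i). The lower bound is the Cauchy–Schwarz inequality.

Let $\lambda\in\mathcal S_n$, let $\widehat\beta$ be a minimizer with the correct signs, and put $v=\beta_{10}-\widehat\beta_{A_1}$ and $u=X_1v$. The optimality conditions give $a\in\partial(\varepsilon+u)$ such that $a/\kappa$ is a certificate with margin zero. Since $\|a\|_{2,n}\le1$, part (ii) follows.

For (iii) we may assume $\Gamma<\infty$. Let $g$ be the shortest certificate divided by $\Gamma$. The certificates form a convex set, so $\langle g,a/\kappa\rangle\ge\Gamma$. On the event of Lemma 2 with $V=H+\operatorname{span}(g)$,

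$$\kappa\Gamma\le\|\psi(u)\|_{2,n}+\Delta. \tag{6.4}$$

On the same event,

$$\langle u,\psi(u)\rangle\le\langle u,a\rangle+\Delta\|u\|_{2,n}=\kappa s'v+\Delta\|u\|_{2,n}.$$

If $u\ne0$, multiply by $\|\psi(u)\|_{2,n}/\langle u,\psi(u)\rangle$ and use (6.3). This yields

$$\|\psi(u)\|_{2,n}\le\kappa\Lambda_F+KD\Delta, \tag{6.5}$$

which is also true for $u=0$. Combining (6.4) and (6.5) proves (2.2) with $C=2C_0$. ∎

**Proof of Theorem 2.** Fix $t$, and keep the event and the notation of the preceding proof. By (A2), $\Lambda_F\ge\sqrt{k/c^*}$. Hence (2.2) and (6.5) give a constant $M$, depending on $t$, such that for large $n$ and all $\lambda\in\mathcal S_n$,

$$\lambda\le M\sqrt n,\qquad\|\psi(u)\|_{2,n}\le M\sqrt{k/n}. \tag{6.6}$$

(i) By the Paley–Zygmund inequality, at least $n/(4D^2)$ coordinates satisfy $|u_i|\ge\|u\|_{1,n}/2$. Together with (6.1) and (6.6), this bounds the Euclidean norm $\|u\|_2$ by a constant.

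Since $\Gamma>\Lambda_2$, there are $j\notin A_1$ and a sign $\sigma$ with $\sigma\langle x_j,a_0\rangle>1$. Let $e$ be $\sigma(I-\Pi)x_j$, scaled so that $\|e\|_2=1$. It is nonrandom and orthogonal to $u$. We have $\Pi a=\kappa a_0$ and $|\langle x_j,a\rangle|\le\kappa$, so $e'a<0$. The subgradient inequality now gives

$$\|\varepsilon+u-\tau e\|_1>\|\varepsilon+u\|_1\qquad\text{for every }\tau>0. \tag{6.7}$$

By (A4) and the convergence of the Gram matrix, vectors $w$ in the column space of $X$ with bounded Euclidean norm have $\max_i|w_i|\to0$. Uniformly over such $w$,

$$\|\varepsilon+w\|_1-\|\varepsilon\|_1-\eta'w=f(0)\|w\|_2^2+o_P(1).$$

This is the expansion of Pollard (1991). For each $w$, the left side has mean $f(0)\|w\|_2^2+o(1)$ and variance at most $4\sum w_i^2P(|\varepsilon_1|\le|w_i|)\to0$. Convexity makes the convergence uniform on bounded sets in fixed dimension.

Thus (6.7) forces $\eta'e\le f(0)\tau+o_P(1)$. Since $\eta'e$ is asymptotically standard normal,

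$$\limsup P(\mathcal S_n\ne\emptyset)\le e^{-t}+\Phi(f(0)\tau),$$

where $\Phi$ is the standard normal distribution function. Let $\tau\downarrow0$ and $t\to\infty$.

(ii) For $w\in\mathbb R^n$, let $G(w)$ be the Euclidean distance from $n^{-1/2}X_J'w$ to $[-M,M]^m$. This function is convex, with a bounded Lipschitz constant. If $\lambda\in\mathcal S_n$, then $G(a)=0$ by (6.6). Lemma 2 and (6.6) also give

$$\|a-\eta\|_2^2\le2n\|a-\eta\|_{1,n}=O(\sqrt{nk}).$$

So on our event, $\mathcal S_n\neq\emptyset$ implies $G(\eta)^2=O(\sqrt{nk})=o(m)$.

By (A4) and the Berry–Esseen theorem, $P(|x_j'\eta|>(M+1)\sqrt n)\to2\Phi(-M-1)$ uniformly in $j$. Hence $EG(\eta)^2\ge cm$ for some $c>0$. The variance of $G(\eta)$ is bounded by Lemma 1(b), so $G(\eta)^2\ge cm/2$ w.h.p. It follows that $\limsup P(\mathcal S_n\ne\emptyset)\le e^{-t}$ for every $t$. ∎

We turn to the constructions. Define the restricted criterion

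$$M_n(v)=\|\varepsilon+X_1v\|_1-\lambda s'v.$$

If $\hat v$ is a minimizer and $\hat u=X_1\hat v$, there is $\hat a\in\partial(\varepsilon+\hat u)$ with $\Pi\hat a=\kappa a_0$. We fix a measurable choice of these vectors that depends only on $X_1$, $s$, $\lambda$ and $\varepsilon$. Part (i) of the next lemma is the primal-dual witness argument of Wainwright (2009), adapted to the LAD loss.

**Lemma 4.** (i) *Suppose $M_n$ has a minimizer, all its minimizers satisfy $\|v\|_\infty<\beta_{\min}$, and $\max_{j\notin A_1}|\langle x_j,\hat a\rangle|<\kappa$. Then every minimizer of $L_n$ has the form $(\beta_{10}-v,0)$ with $v$ minimizing $M_n$, and so has the correct signs.*

(ii) *Suppose $\kappa\Lambda_1\le1-\gamma$ with $\gamma>0$, and at most $n\{\gamma/(4D)\}^2$ errors exceed $T$ in absolute value. Then $M_n$ has a minimizer, and all its minimizers satisfy $\|X_1v\|_{1,n}\le4T/\gamma$.*

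**Proof.** (i) For every $\beta$,

$$
\begin{aligned}
L_n(\beta)&\ge\|y-X\beta\|_1+\lambda s'\beta_{A_1}+\lambda\|\beta_{A_1^c}\|_1\\
&\ge\hat a'y+\sum_{j\notin A_1}(\lambda|\beta_j|-\beta_jx_j'\hat a)\ \ge\ \hat a'y.
\end{aligned}
$$

Equality holds throughout at $(\beta_{10}-\hat v,0)$, and hence at every minimizer of $L_n$. The last equality forces $\beta_{A_1^c}=0$. The right side of the first line then equals $M_n(\beta_{10}-\beta_{A_1})+\lambda s'\beta_{10}$ and is at its minimum.

(ii) Let $u=X_1v$. We have

$$|\varepsilon_i+u_i|-|\varepsilon_i|\ge|u_i|-2T-2|u_i|1(|\varepsilon_i|>T).$$

Average over $i$, apply the Cauchy–Schwarz inequality to the last term, and use $\kappa s'v\le(1-\gamma)\|u\|_{1,n}$. The result is

$$n^{-1}\{M_n(v)-M_n(0)\}\ge\gamma\|u\|_{1,n}/2-2T,$$

which proves both claims. ∎

For a fixed $\delta>0$ with $\Gamma(\delta)<\infty$, write the shortest certificate with margin $\delta$ as

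$$a^\circ=a_0+bw^\circ,\qquad b=\{\Gamma(\delta)^2-\Lambda_2^2\}^{1/2}.$$

Here $w^\circ$ is a unit vector orthogonal to $H$, chosen arbitrarily if $b=0$. Let $V=H+\operatorname{span}(w^\circ)$.

**Lemma 5.** *Let $k\log p=o(n)$ and $\lambda^2/(n\log p)\to\infty$. Let $Q_0:V\to\mathbb R^n$ be a linear isometry that is independent of $\varepsilon$ and nonrandom on $H$. Suppose that w.h.p. the unit vectors of $Q_0V$ have entries uniformly $o(\sqrt n)$. Let $\hat a$ be computed with $Q_0X_1$ in place of $X_1$, and suppose that w.h.p.*

$$\min\{1,(1+\theta)/b\}\,\big|\langle Q_0w^\circ,\hat a\rangle-\kappa b\big|\le\delta\kappa/2. \tag{6.8}$$

*Then some nonrandom orthogonal $Q$ agrees with $Q_0$ on $H$, makes $QX$ satisfy* (A4), *and gives $\max_{j\notin A_1}|\langle Qx_j,\hat a\rangle|<\kappa$ w.h.p.*

**Proof.** Extend $Q_0$ to $Q$ by a uniformly random isometry from $V^\perp$ onto $(Q_0V)^\perp$, drawn independently of $\varepsilon$. Let $r_j$ be the projection of $x_j$ onto $V^\perp$. For $u\in H$ we have $\langle Q_0u,\hat a\rangle=\kappa\langle u,a_0\rangle$. Therefore

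$$\langle Qx_j,\hat a\rangle=\kappa\langle x_j,a^\circ\rangle+\langle x_j,w^\circ\rangle\{\langle Q_0w^\circ,\hat a\rangle-\kappa b\}+\langle Qr_j,\hat a\rangle.$$

Let $j\notin A_1$. The first term is at most $(1-\delta)\kappa$ in absolute value. We have $|\langle x_j,w^\circ\rangle|\le1$ and $b|\langle x_j,w^\circ\rangle|=|\langle x_j,a^\circ-a_0\rangle|\le1+\theta$, so (6.8) bounds the second term by $\delta\kappa/2$. By Lemma 1(c), the third term is at most $\delta\kappa/4$ for all $j$, except with probability

$$2p\exp\{-\delta^2\lambda^2/(64n)\}\to0.$$

Applied to coordinate vectors, Lemma 1(c) shows that w.h.p. all entries of all $Qr_j$ are $O(\sqrt{\log(np)})=o(\sqrt n)$. By Fubini's theorem and Markov's inequality, we can choose realizations of $Q$ that satisfy the entry bounds and whose conditional failure probabilities tend to zero. ∎

**Lemma 6.** *Assume* (A1)–(A3), (B2), *$\kappa\asymp k^{-1/2}$ and $\limsup\kappa\Lambda_1<1$. Let $a^*\in[-1,1]^n$ be nonrandom, and write $(I-\Pi)a^*=\mu w^*$ with $\mu>0$ and $w^*$ a unit vector. Suppose that $\liminf(\mu^2-\kappa^2b^2)>0$ and that w.h.p.*

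$$|\langle w^*,\hat a\rangle-\mu|\le\frac{\delta\mu}{4(1+\theta)}. \tag{6.9}$$

*Then the conclusion of Theorem 3 holds with $\lambda_n=n\kappa$.*

**Proof.** Put $\nu=\kappa b/\mu$, which is at most one for large $n$. Let $\tilde w$ be a uniform unit vector orthogonal to $H$ and $w^*$, independent of $\varepsilon$. Take $Q_0$ to be the identity on $H$, and set $Q_0w^\circ=\nu w^*+\sqrt{1-\nu^2}\,\tilde w$. Then

$$\langle Q_0w^\circ,\hat a\rangle-\kappa b=\kappa b\Big\{\frac{\langle w^*,\hat a\rangle}{\mu}-1\Big\}+\sqrt{1-\nu^2}\,\langle\tilde w,\hat a\rangle.$$

The last term is $O_P(n^{-1/2})=o_P(\kappa)$, so (6.9) implies (6.8). The entry condition of Lemma 5 follows from (A3), the lower bound on $\mu$, and Lemma 1(c). Also $\lambda^2/(n\log p)\asymp n/(k\log p)\to\infty$. Lemma 5 therefore supplies $Q$.

By the law of large numbers, Lemma 4(ii) applies w.h.p. with fixed $\gamma$ and $T$. All minimizers of $M_n$ then satisfy $\|v\|_2\le4TD/(\gamma\sqrt{c_*})$, which is at most a constant $B$. Lemma 4(i) completes the proof. ∎

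**Proof of Theorem 3.** Convex combinations of certificates give

$$\Gamma(\delta)\le\Gamma+(\delta/\delta_0)\Gamma(\delta_0),\qquad0\le\delta\le\delta_0. \tag{6.10}$$

By (A2) and (B1), we can fix $\delta,c>0$ such that $\Gamma(\delta)^2\le(1-2c)\Lambda_1^2$ for large $n$.

Choose $u^*=X_1v^*$ with $\|u^*\|_{1,n}=1$ and $s'v^*=\Lambda_1$. The functional $X_1v\mapsto s'v/\Lambda_1$ has norm one with respect to $\|\cdot\|_{1,n}$. By the Hahn–Banach theorem, it is represented by some $a^*\in[-1,1]^n$. Thus $\Pi a^*=a_0/\Lambda_1$ and $\langle u^*,a^*\rangle=1$.

It follows that $a_i^*=\operatorname{sign}(u_i^*)$ whenever $u_i^*\ne0$, and (B3) gives $\|a^*\|_{2,n}\to1$. For large $n$,

$$\mu^2=\|a^*\|_{2,n}^2-\Lambda_2^2/\Lambda_1^2\ge b^2/\Lambda_1^2+c.$$

Take $\kappa=(1-\gamma)/\Lambda_1$ with $0<\gamma<1$. Then $\kappa\asymp k^{-1/2}$ and $\mu^2-\kappa^2b^2\ge c$. Whatever the errors are,

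$$n^{-1}\sum_i|u_i^*|\,|a_i^*-\hat a_i|=\langle u^*,a^*-\hat a\rangle=\gamma.$$

Splitting the coordinates according to whether $|u_i^*|>\tau$, we get

$$|\langle w^*,\hat a\rangle-\mu|^2\le\|\hat a-a^*\|_{2,n}^2\le2\gamma/\tau+4\pi_n(\tau).$$

Choose a small constant $\tau$, and then a small constant $\gamma$. Since $\theta$ is bounded and $\mu^2\ge c$, (6.9) holds for large $n$. Lemma 6 applies. ∎

**Verification of (B4) for Gaussian rows.** Here $H$ is the column space of an $n\times k$ matrix $N$ of independent standard normal variables. All singular values of $n^{-1/2}N$ are within $\sqrt{k/n}+x$ of one, except with probability $2e^{-nx^2/2}$ (Davidson and Szarek (2001)). By Lemma 1(a), the empirical measure of the rows differs from the standard normal law by at most $O(\sqrt{k/n})+x$ on all half-spaces, except with probability $e^{-2nx^2}$. The Borel–Cantelli lemma gives (B4). ∎

**Proof of Theorem 4.** (i) The empirical distributions in (B4) have the same second moment as their limit, so the squared coordinates are uniformly integrable. Uniformly over unit $u\in H$, it follows that $\|u\|_{1,n}\to\sqrt{2/\pi}$ and $\max_iu_i^2/n\to0$. This proves (A3) and also $\Lambda_1/\Lambda_2\to\sqrt{\pi/2}$.

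We claim that, uniformly over unit $u\in H$ and $r>0$,

$$\frac{\|\psi(ru)\|_{2,n}^2}{\langle u,\psi(ru)\rangle^2}-c_F(r)\to0. \tag{6.11}$$

It suffices to consider sequences with $r_n\to r\in[0,\infty]$. Put $h_n(x)=\psi(r_nx)/\min(r_n,1)$, so that $|h_n(x)|\le c_2(1+|x|)$. If $x_n\to x\ne0$, then $h_n(x_n)\to h(x)$, where

$$h(x)=\begin{cases}2f(0)x,&r=0,\\ \psi(rx)/\min(r,1),&0<r<\infty,\\ \operatorname{sign}(x),&r=\infty.\end{cases}$$

By weak convergence and uniform integrability, both terms of (6.11) tend to $Eh(Z)^2/\{EZh(Z)\}^2$. This proves the claim. In the definition of $\Lambda_F$, the direction and the length of $X_1v$ vary freely, so $\Lambda_F^2/\Lambda_2^2\to C_F$.

(ii) By (6.10), we can fix $\delta,r,c>0$ with $\Gamma(\delta)^2/\Lambda_2^2\le c_F(r)-c$ for large $n$. Put

$$\alpha=EZ\psi(rZ),\qquad\kappa=\alpha/\Lambda_2,\qquad u^*=ra_0/\Lambda_2,\qquad a^*=\psi(u^*).$$

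Since $0<\alpha<\sqrt{2/\pi}$, we have $\lim\kappa\Lambda_1<1$. By Lemma 4(ii), $\|\hat u\|_{2,n}$ is bounded w.h.p.

Let $e\in H$ be a unit vector orthogonal to $a_0$. By (B4) and the Cramér–Wold device, the joint empirical distribution of $(a_0/\Lambda_2,e)$ tends to $N(0,I_2)$. Hence $\langle e,a^*\rangle\to0$ uniformly in $e$, while $\langle a_0/\Lambda_2,a^*\rangle\to\alpha$. Therefore $\|\Pi a^*-\kappa a_0\|_{2,n}\to0$, and

$$\mu^2\to\alpha^2\{c_F(r)-1\},\qquad\kappa^2b^2\le\alpha^2\{c_F(r)-1-c\}.$$

It remains to check (6.9). Let $d=\hat u-u^*\in H$. By Lemma 2 and $\Pi\hat a=\kappa a_0$,

$$\langle d,\psi(\hat u)-a^*\rangle=\langle d,\psi(\hat u)-\hat a\rangle+\langle d,\kappa a_0-\Pi a^*\rangle=o_P(1).$$

For each $\omega>0$, monotonicity and uniform continuity give $\tau>0$ such that, for all $x$ and $y$,

$$\{\psi(x)-\psi(y)\}^2\le\omega^2+(2/\tau)(x-y)\{\psi(x)-\psi(y)\}.$$

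Thus $\|\psi(\hat u)-a^*\|_{2,n}=o_P(1)$. Lemma 2, applied to $H+\operatorname{span}(w^*)$, now gives $\langle w^*,\hat a\rangle=\mu+o_P(1)$. Lemma 6 applies.

(iii) Lemma 3 with $U=rZ$ gives $c_F(r)\le K^2\pi/2$, and $c_F(r)\to\pi/2$ as $r\to\infty$. This proves the first two assertions.

For the last, let $F=\frac12N(-1,\sigma^2)+\frac12N(1,\sigma^2)$. As $\sigma\downarrow0$, $\psi(t)\to\operatorname{sign}(t)1(|t|>1)$ for $|t|\ne1$. For fixed $z>0$, it follows that $c_F(1/z)\to\Phi(-z)/\{2\Phi'(z)^2\}$. This limit is unbounded in $z$. ∎

**Proof of Theorem 5.** The assumptions on $\lambda_n$ imply $k\log p=o(n)$. Take $\delta=\delta_0$, and choose disjoint sets of rows with

$$|I_0|=\lceil\lambda/\sqrt n\rceil,\qquad|I_1|=\lfloor n/4\rfloor,\qquad|I_l|=\lfloor n/(2k)\rfloor\quad(2\le l\le k).$$

Let $e_l$ be the indicator of $I_l$, scaled to be a unit vector. Define $\varphi$ by $\cos\varphi=\Lambda_2/\Gamma(\delta)$ and $\sin\varphi=b/\Gamma(\delta)$. By (A2) and (B1), $\cos\varphi$ is bounded away from zero. Set

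$$Q_0(a_0/\Lambda_2)=e_1\cos\varphi+e_0\sin\varphi,\qquad Q_0w^\circ=e_1\sin\varphi-e_0\cos\varphi.$$

Let $Q_0$ map an orthonormal basis of $H\cap a_0^\perp$ to $e_2,\ldots,e_k$. All the sizes $|I_l|$ diverge, so the entry condition of Lemma 5 holds.

Write $Q_0X_1v=\alpha_1(e_1\cos\varphi+e_0\sin\varphi)+\sum_{l\ge2}\alpha_le_l$. Then $s'v=\alpha_1\Lambda_2$, and the restricted criterion is a sum of functions of the separate $\alpha_l$.

For $l\ge2$, at a minimum $-\alpha_l\sqrt{n/|I_l|}$ is a median of the errors in $I_l$. By (6.1) and Hoeffding's inequality, all such medians are at most $\zeta_n$ in absolute value, except with probability $2k\exp(-c\lambda^2/n)\to0$, for some $c>0$. Hence $\sum_{l\ge2}\alpha_l^2\le\zeta_n^2$ w.h.p.

At $\alpha_1=\pm B_0\zeta_n$, the derivative of $n^{-1}M_n$ in $\alpha_1$ exists almost surely and equals

$$\cos\varphi\,\big\langle e_1,\operatorname{sign}(\varepsilon+\alpha_1e_1\cos\varphi)\big\rangle+O\big(\sqrt{|I_0|/n}\big)-\kappa\Lambda_2.$$

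The first term has mean $\pm\{2f(0)+o(1)\}B_0\zeta_n\cos^2\varphi$ and standard deviation at most $n^{-1/2}=o(\zeta_n)$. The second is $o(\kappa)$, and $\kappa\Lambda_2\le\zeta_n/\sqrt{c_*}$. For a large constant $B_0$, the derivative therefore changes sign between these two points w.h.p. So w.h.p. minimizers exist, and all satisfy $\|v\|_2\le B\zeta_n$ with $B^2=(1+B_0^2)/c_*$.

Finally, the constraint on $\hat a$ gives $\langle e_1,\hat a\rangle\cos\varphi+\langle e_0,\hat a\rangle\sin\varphi=\kappa\Lambda_2$. Eliminating $\langle e_1,\hat a\rangle$, we find

$$|\langle Q_0w^\circ,\hat a\rangle-\kappa b|=\frac{|\langle e_0,\hat a\rangle|}{\cos\varphi}\le\frac{\sqrt{|I_0|/n}}{\cos\varphi}=o(\kappa).$$

This is (6.8). Lemmas 5 and 4(i) complete the proof. ∎

**Details for Example 1.** Let $n$ be a multiple of eight. Here $a_0=x_1+x_2+x_3$. The vector $(a_0-z)/2$ has entries $\pm1$ and inner product $1/2$ with each of $x_1,x_2,x_3$. Thus $s'v\le2\|X_1v\|_{1,n}$, with equality at $v=s$, so $\Lambda_1=2$.

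We have $\|a_0-z\|_{1,n}=2$, $\|a_0+z\|_{1,n}=1$ and $\langle a_0,\hat a\rangle=3\kappa$. Hence, for all errors,

$$3\kappa-2\le\langle z,\hat a\rangle\le1-3\kappa.$$

For the column (4.2), it follows that $\langle x_4,\hat a\rangle/\kappa\to3\rho-\sqrt{1-3\rho^2}$ uniformly as $\kappa\uparrow1/2$. This limit lies in $(-1,1)$ when $0<\rho<1/2$. Both parts of Lemma 4 then apply with a fixed $\kappa<1/2$. For other $n$, continuing the rows cyclically changes these bounds by $O(1/n)$, so the conclusion holds along the full sequence.

For $\rho=\kappa=0.4$, the display gives $|\langle x_4,\hat a\rangle|<0.34$. Any minimizer $v$ has $M_n(v)\le M_n(0)$, so $0.2\|X_1v\|_{1,n}\le2\|\varepsilon\|_{1,n}$. Therefore $|v_j|=|\langle x_j,X_1v\rangle|\le10\|\varepsilon\|_{1,n}$, and Lemma 4(i) gives the stated criterion. ∎
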